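# A Reflection Proof of the Expedience Theorem for Multi-Teacher Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—A two-action automaton consults $n$ independent teachers, each more likely to penalize the wrong action than the correct one, and switches when more than $m$ of them penalize it ($0\le m<n$). Koditschek and Narendra showed that raising $m$ increases the limiting probability of the correct action. We prove this by a single reflection, with no induction and no appeal to log-concavity. The increase is strict unless the limiting probability is already one.

## I. Introduction

Learning automata originate in the work of Tsetlin [1], and their early theory is surveyed in [2]. Koditschek and Narendra [3] replaced the single teacher of that theory by several. Their central result, Proposition 3 of [3], is that an automaton which tolerates more penalties before switching is more expedient. Its proof is an induction on the number of teachers. The inductive step produces four terms, one of which needs a second induction that is not printed there.

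The underlying inequality has since appeared in other fields. It is the hazard rate ordering of two sums of independent Bernoulli variables, and it follows from the monotone likelihood ratio property of test scores [4]–[6]. The textbook route uses the preservation of that property under convolution with log-concave laws [7, Sec. 1.C]. The simplest proof we know is that of Broman, van de Brug, Kager, and Meester [8, Lemma 2.1], an induction on a recursion for ratios of successive probabilities.

Can the inequality be seen directly, for all the teachers at once? It will be shown that it can. We run one trial with each action and compare the two penalty counts. The teachers' discrimination is collected into a head start for one count, after which the race is symmetric. Races that reach a tie cancel by reflection, and all the others favor the desired inequality.

The tools are classical. Exchanging two paths after they meet is the reflection principle [9, Ch. III], in the form used by Karlin and McGregor [10]. Expressing a stochastic order through an exchange of two variables is the viewpoint of Shanthikumar and Yao [11]. Splitting off the excess of one probability over another is a standard coupling device. Our contribution is the head start, which makes reflection apply to two counts with different laws. We have not seen this argument elsewhere.

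Section II states the problem, Section III treats two teachers, and Section IV describes the general results. Complete proofs, which use no cited result, are in the Appendix.

## II. The Problem

The automaton has a wrong action $\alpha$ and a correct action $\bar\alpha$. Teacher $E_i$ penalizes them with probabilities $c_i$ and $\bar c_i$, respectively. Responses are independent across teachers and trials, and the teachers satisfy the agreement postulate

$$0\le \bar c_i<c_i\le 1. \tag{1}$$

For $0\le m<n$, strategy $\mathscr S_{nm}$ switches actions exactly when more than $m$ teachers issue a penalty. (With $m\ge n$ the automaton would never move.)

Let $N$ and $\bar N$ be the numbers of penalties in two independent trials, one with $\alpha$ and one with $\bar\alpha$. For every integer $m$ put

$$u_m=\Pr\{N>m\},\qquad \bar u_m=\Pr\{\bar N>m\}.$$

Under $\mathscr S_{nm}$ the actions form a two-state Markov chain with switching probabilities $u_m>0$ and $\bar u_m<1$. The probability of the correct action therefore converges to

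$$\bar\pi_{nm}=\frac{u_m}{u_m+\bar u_m}.$$

One strategy is *more expedient* than another if this limit is larger. Thus $\bar\pi_{np}-\bar\pi_{nq}$ has the sign of

$$\Delta_{pq}\triangleq u_p\bar u_q-u_q\bar u_p=\Pr\{N>p,\ \bar N>q\}-\Pr\{\bar N>p,\ N>q\}. \tag{2}$$

## III. The Two-Teacher Environment

### A. Decisive Teachers

Record a teacher's responses in the two trials as a pair, with the response to $\alpha$ first and 1 denoting a penalty. The pair $(1,0)$ is more probable than $(0,1)$ by exactly $c_i-\bar c_i$. We treat this excess as a separate outcome, and call the teacher *decisive* when it occurs.

| Outcome | Probability |
|---|---|
| $(1,0)$, decisive | $c_i-\bar c_i$ |
| $(1,0)$, not decisive | $(1-c_i)\bar c_i$ |
| $(0,1)$ | $(1-c_i)\bar c_i$ |
| $(1,1)$ | $c_i\bar c_i$ |
| $(0,0)$ | $(1-c_i)(1-\bar c_i)$ |

For a teacher who is not decisive, exchanging the two responses does not change the probability.

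### B. Comparison of the Two Strategies

When $n=2$, (2) reduces to

$$\Delta_{10}=\Pr\{N=2,\ \bar N=1\}-\Pr\{N=1,\ \bar N=2\}.$$

In both events one teacher answers $(1,1)$. The other answers $(1,0)$ in the first event and $(0,1)$ in the second. Everything cancels except the outcomes in which that other teacher is decisive, so

$$\Delta_{10}=c_1\bar c_1(c_2-\bar c_2)+c_2\bar c_2(c_1-\bar c_1).$$

This is the expression obtained by algebra in [3, Sec. III]. The same cancellation works for any number of teachers.

## IV. The $n$-Teacher Environment

### A. Central Results

The main theorem is Proposition 1 of the Appendix (P.1). Under (1), if $n>p>q\ge0$, then $\mathscr S_{np}$ is more expedient than $\mathscr S_{nq}$ unless $\bar\pi_{nq}=1$.

This exception is not stated in [3], but it cannot be removed. Postulate (1) allows $\bar c_i=0$. If at most $q$ of the $\bar c_i$ are positive, neither strategy ever leaves the correct action. When every $\bar c_i$ is positive the exception does not arise, and P.1 is exactly the equivalence asserted in [3].

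The companion result on adding a teacher, Proposition 4 of [3], follows by conditioning on the new teacher's response. It is given as P.2, with the same exception.

### B. Comparison with the Inductive Proof

For probabilities strictly between zero and one, the argument of [8] applies to the ratios $Q^n_k=u_k/u_{k-1}$ and rests on the recursion

$$Q^n_k=\frac{c_n+(1-c_n)Q^{n-1}_k}{1-c_n+c_n/Q^{n-1}_{k-1}}.$$

Induction on $n$, with separate conventions for the two extreme values of $k$, shows that $Q^n_k$ increases with $c_1$. Symmetry extends this to each $c_i$. The theorem follows by changing the teachers one at a time and multiplying over the thresholds between $q$ and $p$. Teachers with $\bar c_i=0$ or $c_i=1$ need a further argument.

That proof is already brief, and our simplification lies in the steps removed more than in the lines saved. The reflection needs no induction, recursion, or auxiliary ratio, and it passes through no intermediate teachers or thresholds. Its only calculation is the table above, and it covers all of (1) at once. It also identifies $\Delta_{pq}$ as the probability of an event, from which strictness is read off.

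## V. Conclusion

For independent teachers who agree on the correct action, the ordering of the threshold strategies comes from one fact: a count that starts ahead cannot finish behind without passing through a tie. The argument uses independence between teachers and the binary form of their responses. We make no claim for correlated teachers or graded responses.

## Appendix

*Proposition 1:* Assume (1). If $n>p>q\ge0$, then $\bar\pi_{np}>\bar\pi_{nq}$, unless $\bar\pi_{nq}=1$, in which case both equal one. In particular, if every $\bar c_i>0$ and $0\le p,q<n$, then $\mathscr S_{np}$ is more expedient than $\mathscr S_{nq}$ if and only if $p>q$.

*Proof:* Give each teacher, independently, one of the five outcomes in the table of Section III-A. Keep a running total of penalties for each action, counting the decisive teachers first and then the others in order of index. Say that a *tie* occurs if the totals are equal just after the decisive teachers are counted, or at any later step. (If none is decisive, there is a tie at zero.)

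i) *Outcomes with a tie cancel.* Exchange the two responses of every teacher counted after the first tie. None of these teachers is decisive, so the probability of the outcome is unchanged. The first tie stays in place, so this map is its own inverse. It interchanges $N$ and $\bar N$. Hence outcomes with a tie contribute equally to the two terms of (2).

ii) *The other outcomes have $N>\bar N$.* The decisive teachers put $\alpha$ ahead, and its lead then changes by at most one at each step without reaching zero. On these outcomes the second event in (2) is therefore contained in the first, and

$$\Delta_{pq}=\Pr\{\text{no tie, and } q<\bar N\le p<N\}\ \ge 0. \tag{3}$$

iii) *Strictness.* If $\bar\pi_{nq}<1$, then $\bar u_q>0$, so some $q+1$ teachers have $\bar c_i>0$. Let them answer $(1,1)$, and let the remaining $n-q-1\ge1$ teachers be decisive. This outcome has positive probability and no tie, with $\bar N=q+1$ and $N=n$. Thus $\Delta_{pq}>0$. If instead $\bar\pi_{nq}=1$, then (3) forces $\bar\pi_{np}=1$.

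When every $\bar c_i>0$, all the $\bar\pi_{nm}$ are below one. They then increase strictly with $m$, which gives the last assertion. ∎

*Remark:* Steps i) and ii) hold for all integers $p>q$, and $\Delta_{qq}=0$. The outcome in iii) also exists for $q=-1$, with every teacher decisive. Hence $\Delta_{pq}\ge0$ whenever $p\ge q$, with strict inequality if $n>p>q\ge-1$ and $\bar u_q>0$.

*Proposition 2:* Let $E_1,\dots,E_{n+1}$ satisfy (1), let $0\le q<n$ and $0\le p\le n$, and let $\mathscr S_{nq}$ use the first $n$ teachers. If $p>q$, then $\bar\pi_{n+1,p}>\bar\pi_{nq}$ unless both equal one. If $p\le q$ and $\bar c_1,\dots,\bar c_n>0$, then some choice of $E_{n+1}$ satisfying (1) gives $\bar\pi_{n+1,p}<\bar\pi_{nq}$.

*Proof:* Write $c=c_{n+1}$ and $\bar c=\bar c_{n+1}$, and let $u_m$, $\bar u_m$, $\bar N$, and $\Delta$ refer to the first $n$ teachers. The switching probabilities of $\mathscr S_{n+1,p}$ are

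$$v=cu_{p-1}+(1-c)u_p,\qquad \bar v=\bar c\,\bar u_{p-1}+(1-\bar c)\bar u_p.$$

The difference $\bar\pi_{n+1,p}-\bar\pi_{nq}$ has the sign of

$$v\bar u_q-u_q\bar v=c\,\Delta_{p-1,q}+(1-c)\Delta_{pq}+(c-\bar c)\,u_q\Pr\{\bar N=p\}. \tag{4}$$

i) *Sufficiency.* Let $p>q$. If $\bar v=0$, then $\bar\pi_{n+1,p}=1$ and the claim holds. Otherwise at least $p$ of $\bar c_1,\dots,\bar c_n$ are positive. Since all are below one, $\Pr\{\bar N=p\}>0$. The last term on the right of (4) is then positive, and the other two are nonnegative by the Remark.

ii) *Necessity.* Let $p\le q$. The Remark gives $\Delta_{pq}=-\Delta_{qp}\le0$ and $\Delta_{p-1,q}=-\Delta_{q,p-1}<0$. Take $c=\tfrac12$ and $\bar c$ sufficiently close to $c$ from below. Then (4) is negative. ∎
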